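# Exact Convergence to Admissible Equivalent Solutions under a Span Condition in Observer-based Linear-Quadratic Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-quadratic inverse reinforcement learning (IRL) problems usually have many solutions. The regularized history stack observer treats such problems online, but its output-feedback guarantee is approximate, it needs a hypothesis on its own estimates, and it can return an indefinite cost. In this paper, a barrier history stack observer is developed for known, stabilizable, and detectable linear systems. If the measurements are noise-free and suitably filtered states span the state space, the observer converges exponentially to an exactly equivalent solution. The limit defines a well-posed optimal control problem and does not depend on the initial guess. When the system is observable, the input matrix is nonzero, and the state penalty is positive definite, the span condition is necessary for every method. Error bounds are also obtained for inexact history stacks of full rank.

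## 1 Introduction

This paper studies a learner that watches the input and the output of an *expert* and tries to reconstruct, in real time, the cost functional that the expert minimizes. The task is known as inverse optimal control [1] or inverse reinforcement learning [2]. Different cost functionals can produce the same feedback matrix [3], so the learner can only be asked for an *equivalent* one.

Offline, equivalent costs can be computed from linear matrix inequalities [4, Section 10.6]. Results such as [5, 6] extend this approach to unknown dynamics using batches of state data, with an $O(1/k)$ solver in [5] and a preselected control penalty in [6]. As noted in [6], the constraints can become infeasible when the feedback matrix is inexact. In [7], a batch estimator with a statistically consistent feedback matrix is obtained for a known control penalty and a known bound on the unknowns.

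Online methods include concurrent learning followed by a semidefinite program [8], gradient laws for nonlinear games under excitation assumptions [9], and model-free interior-point iterations with sublinear convergence [10]. These methods work with state measurements. Output measurements are treated by the history stack observer of [11], which presumes a unique solution.

The closest result is due to Town, Morrison, and Kamalapurkar [12, Theorem 10]. Their regularized history stack observer (RHSO) estimates both penalties from input-output data and reaches equivalence up to a tolerance $\varpi>0$. The theorem requires two span conditions, a range condition, a bound on the inverse of the estimated control penalty, and excitation that lasts longer as $\varpi$ decreases. It provides no rate, no sign information on the penalties, and no guarantee under noise.

This article improves that theorem, for the same class of systems, by redesigning the observer.

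1. With noise-free data, one span condition gives exponential convergence to an exact ($\varpi=0$) and admissible equivalent solution (Theorem 11). At most $n$ data points are kept in the stack, where $n$ is the dimension of the state. No bound on the true cost is needed.
2. For observable systems with a nonzero input matrix and a positive definite state penalty, no method can dispense with this condition (Theorem 11).
3. For inexact stacks of full rank, the asymptotic feedback error is at most $1+\sqrt\kappa$ times the error in the stack, where $\kappa$ is the condition number of the control penalty (Corollary 12). Under white output noise and sufficiently rich sinusoidal probing, convergence is exact almost surely (Proposition 15).

Adding a projection to the RHSO does not achieve the first result: with any constant gain, it can converge only polynomially on the double integrator (Proposition 14).

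The design draws on known ideas. Minimization of the Bellman error subject to the dissipation inequality of [13] is used offline in [7]. The logarithmic barrier and its local-norm estimates come from interior-point theory [14], and Newton flows with a vanishing barrier appear in [15]. Real algebraic geometry is used to prove convergence of central paths in [16]. The initial observer error is treated as an unknown parameter as in [17], and Section 5.3 uses instrumental variables [18].

## 2 Problem Formulation

Consider the system
$$\dot x=Ax+B(u+u_p),\qquad y=Cx,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ is the input of the expert, and $u_p$ is a known, piecewise continuous probing signal, possibly zero. The expert applies the feedback $u=-Kx$ that minimizes
$$\int_0^\infty\left(x^\top Qx+u^\top Ru\right)dt\tag{2}$$
for the unprobed system. A pair $(Q,R)$ is called *admissible* if $Q\succeq0$, $R\succ0$, and $(A,\sqrt Q)$ is detectable. The following assumption, which is that of [12], holds throughout.

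**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $(Q,R)$ is admissible.

For an admissible pair, the algebraic Riccati equation (ARE) has a unique stabilizing solution $S$. The optimal cost is $x(0)^\top Sx(0)$, and the unique optimal input is generated by $K=R^{-1}B^\top S$ [19]. Let $A_K:=A-BK$. Since scaling does not affect $K$, the true cost is normalized so that $\lambda_{\min}(R)=1$, and $\kappa:=\lambda_{\max}(R)$.

The learner knows $A$, $B$, and $C$, measures $y$ and $u$, and seeks an admissible pair with optimal feedback matrix $K$.

Below, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\dagger$ denotes the pseudoinverse.

## 3 Nonuniqueness and the History Stack

### 3.1 Equivalent Solutions and Equivalence Metric

A *weight* is a triple $W=(Q_W,S_W,R_W)$ of symmetric matrices of sizes $n$, $n$, and $m$. The true weight is $W^*=(Q,S,R)$. For invertible $R_W$, let
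$$K_W:=R_W^{-1}B^\top S_W,\qquad M_W:=A^\top S_W+S_WA-K_W^\top R_WK_W+Q_W.$$

**Definition 2.** A weight $W$ is a *$\varpi$-equivalent solution* if $\|K_W-K\|\le\varpi$ and $\|M_W\|\le\varpi$, and an *equivalent solution* if this holds with $\varpi=0$. It is *admissible* if $(Q_W,R_W)$ is admissible. In that case, $\mathcal K(W)$ denotes the optimal feedback matrix of $(Q_W,R_W)$.

The two inequalities are those established in [12]. They do not imply admissibility. To address both properties, define the linear map
$$H(W):=\begin{bmatrix}A^\top S_W+S_WA+Q_W&S_WB\\B^\top S_W&R_W\end{bmatrix}.$$
With $z=[x^\top,u^\top]^\top$, the scalar $z^\top H(W)z$ is the inverse Bellman error of [11, 12]. If $R_W\succ0$, then
$$z^\top H(W)z=\|R_W^{1/2}(u+K_Wx)\|^2+x^\top M_Wx,\tag{3}$$
so $H(W)\succeq0$ if and only if $M_W\succeq0$. Along an exponentially decaying trajectory of $\dot x=Ax+Bu$, integration of $\frac{d}{dt}x^\top S_Wx$ gives
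$$\int_0^\infty\left(x^\top Q_Wx+u^\top R_Wu\right)dt=x(0)^\top S_Wx(0)+\int_0^\infty z^\top H(W)z\,dt.\tag{4}$$

A *history stack* is a pair $(X,U)\in\mathbb R^{n\times N}\times\mathbb R^{m\times N}$. Its *equivalence metric* $\Delta$ and its *error* $\delta$ are defined by
$$D:=\begin{bmatrix}X\\U\end{bmatrix}X^\dagger,\qquad\Delta(W):=\operatorname{tr}\left(D^\top H(W)D\right),\qquad\delta:=\|(U+KX)X^\dagger\|_F,$$
with $D=0$ for an empty stack. The learner can evaluate $\Delta$, whereas $\delta$ is used only in the analysis. If $P$ is the orthogonal projector onto $\mathcal U=\operatorname{Range}(X)$, then
$$D=D_{\mathcal U}+\begin{bmatrix}0\\(U+KX)X^\dagger\end{bmatrix},\qquad D_{\mathcal U}:=\begin{bmatrix}P\\-KP\end{bmatrix}.\tag{5}$$
The stack is *exact* if $U=-KX$. Its metric then depends only on $\mathcal U$ and is denoted by $\Delta_{\mathcal U}$.

**Lemma 3.** Let $W$ be admissible, with $H(W)\succeq0$ and $R_W\succeq I$.

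(a) If $\mathcal U$ is $A_K$-invariant and $\Delta_{\mathcal U}(W)=0$, then $\mathcal K(W)P=KP$. If, in addition, $\mathcal U=\mathbb R^n$, then $W$ is an equivalent solution.

(b) Let $\Pi$ solve $A_K^\top\Pi+\Pi A_K=-I$. If $4\|\Pi B\|\|K_W-K\|\le1$, then $\|\mathcal K(W)-K_W\|\le2\|B\|\|\Pi\|\|M_W\|$.

*Proof.* Let $S'$ be the stabilizing solution of the ARE for $(Q_W,R_W)$. Applying (4) to optimal trajectories gives $S'\succeq S_W$.

(a) The hypotheses give $H(W)D_{\mathcal U}=0$. For $x(0)\in\mathcal U$, the trajectory under $u=-Kx$ stays in $\mathcal U$. By (4), its cost is $x(0)^\top S_Wx(0)\le x(0)^\top S'x(0)$, so it is optimal. Uniqueness of the optimal input gives $\mathcal K(W)x(0)=Kx(0)$. If $\mathcal U=\mathbb R^n$, then (3) gives $\|R_W^{1/2}(K_W-K)\|_F^2+\operatorname{tr}M_W=0$. Since $M_W\succeq0$, it follows that $K_W=K$ and $M_W=0$.

(b) The hypothesis yields $(A-BK_W)^\top\Pi+\Pi(A-BK_W)\preceq-\frac12I$. Hence, $u=-K_Wx$ is stabilizing and $\int_0^\infty\|x\|^2dt\le2x(0)^\top\Pi x(0)$. Evaluating its cost using (3) and (4) gives $0\preceq S'-S_W\preceq2\|M_W\|\Pi$. The claim follows from $\mathcal K(W)-K_W=R_W^{-1}B^\top(S'-S_W)$. ∎

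### 3.2 The Regularized History Stack Observer

In [12], the state is estimated by
$$\dot{\hat x}=A\hat x+B(u+u_p)+K_3(y-C\hat x),\tag{6}$$
where $F:=A-K_3C$ is Hurwitz. The error $\tilde x:=x-\hat x$ equals $e^{Ft}\tilde x(0)$. The stack holds pairs $(\hat x(t_i),u(t_i))$ and is purged repeatedly. The first entry of $\hat R$ is fixed at a positive value. The inverse Bellman errors and the control residuals $2(\hat Ru+B^\top\hat S\hat x)$ at the stored pairs then form a vector $\hat\Sigma\hat W-\Sigma_u$, and the RHSO is
$$\dot{\hat W}=K_4\hat\Sigma^\top(\Sigma_u-\hat\Sigma\hat W),\qquad K_4\succ0.\tag{7}$$
Theorem 10 of [12] concludes $\varpi$-equivalence from five hypotheses, the first four of which hold uniformly in time.

- (H1) $XX^\top\succeq\sigma^2I$ for some $\sigma>0$.
- (H2) The matrices $\hat x(t_i)\hat x(t_i)^\top$ span the symmetric matrices.
- (H3) $\Sigma_u\in\operatorname{Range}(\hat\Sigma)$.
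- (H4) $\hat R^{-1}$ exists and is bounded.
- (H5) The stored data are eventually recorded late enough, depending on $\varpi$.

Hypothesis (H3) forces $\hat RU+B^\top\hat SX=0$ for some $\hat S$ and some $\hat R\ne0$. For $N\ge n+m$, it therefore confines $(X,U)$ to a set of measure zero.

### 3.3 An Exact History Stack

Purging is needed in [12] because stored estimates are contaminated by $\tilde x$. This contamination can be removed exactly.

Fix $h>0$. Let $\mathcal N$ be the unobservable subspace of $(A,C)$, let $d:=\dim\mathcal N$, and let $\chi(s)=\sum_{j=0}^d\chi_js^j$ be the characteristic polynomial of $e^{Ah}|_{\mathcal N}$. For observable systems, $\chi=1$. Define
$$\mathcal O:=\int_0^he^{F^\top s}C^\top Ce^{Fs}ds,\qquad\theta:=\mathcal O^\dagger\int_0^he^{F^\top s}C^\top(y-C\hat x)(s)\,ds,$$
$$\bar x(t):=\sum_{j=0}^d\chi_j\left(\hat x(t+jh)+e^{F(t+jh)}\theta\right),\qquad\bar u(t):=\sum_{j=0}^d\chi_ju(t+jh),$$
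and let $\mathcal V:=\operatorname{Span}\{\bar x(t):t\ge0\}$.

The stack is initially empty. For $k=0,1,\ldots$, the pairs $(\bar x(t),\bar u(t))$ with $t\in[kh,(k+1)h]$ are available at time $(k+d+1)h$. At that time, such pairs are appended one by one, as long as one of them increases the rank of $X$.

**Lemma 4.** Suppose that the measurements are noise-free.

(a) $\bar x(t)=\sum_j\chi_jx(t+jh)$. The stack is exact and has at most $n$ columns. After a finite time, it is constant and $\operatorname{Range}(X)=\mathcal V$.

(b) If $u_p=0$, then $\mathcal V$ is $A_K$-invariant.

(c) There are constants $a,c>0$, depending only on $A$, $C$, $K_3$, $h$, $\tilde x(0)$, and $x|_{[0,dh]}$, such that if $\mathcal V\ne\mathbb R^n$, then for all $0\le t_1\le\cdots\le t_N$,
$$\lambda_{\min}\Big(\sum_{i=1}^N\hat x(t_i)\hat x(t_i)^\top\Big)\le cNe^{-at_1}.$$

*Proof.* (a) The pairs $(F,C)$ and $(A,C)$ have the same unobservable subspace, and $F=A$ on it. Since $\theta=\mathcal O^\dagger\mathcal O\tilde x(0)$ and $\operatorname{Null}(\mathcal O)=\mathcal N$, the vector $\tilde x(0)-\theta$ lies in $\mathcal N$. By the Cayley–Hamilton theorem,
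$$\sum_j\chi_jx(t+jh)-\bar x(t)=e^{Ft}\chi(e^{Fh})(\tilde x(0)-\theta)=0.$$
Thus, $\bar u=-K\bar x$. The remaining claims hold because finitely many vectors $\bar x(t)$ span $\mathcal V$.

(b) In this case, $\bar x(t)=e^{A_Kt}\bar x(0)$.

(c) Let $p\perp\mathcal V$ be a unit vector. By (a), $\sum_j\chi_jp^\top x(t+jh)=0$ for all $t\ge0$. Detectability places the roots of the monic polynomial $\chi$ in the open unit disc. Hence, $|p^\top x(t)|$ is bounded by a decaying exponential, independent of $p$, times $\max_{[0,dh]}\|x\|$. If $d=0$, it vanishes. Since $\tilde x$ also decays exponentially, $|p^\top\hat x(t)|^2\le ce^{-at}$. ∎

## 4 Barrier History Stack Observer for IRL Problems with Multiple Solutions

To keep the estimates in the set where Lemma 3 applies, let
$$G(W):=\operatorname{diag}\left(Q_W,\;R_W-I,\;H(W)\right),\qquad\psi(W):=\operatorname{tr}G(W)-\log\det G(W).$$
The matrix $G(W)$ has size $\nu:=2(n+m)$. The domain of $\psi$ is $\mathcal D:=\{W:G(W)\succ0\}$. It contains $(I,0,2I)$, and all of its elements are admissible.

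The linear part $G_0$ of the affine map $G$ is injective. Indeed, $G_0(W)=0$ gives $Q_W=0$, $R_W=0$, $S_WB=0$, and $A^\top S_W+S_WA=0$. Then $A_K^\top S_W+S_WA_K=0$, so $S_W=0$. Consequently, $\nabla^2\psi\succ0$ and the sublevel sets of $\psi$ are compact. With $G_0^*$ denoting the adjoint of $G_0$ and $Z:=\operatorname{diag}(0,0,DD^\top)$,
$$\nabla\psi(W)=G_0^*\left(I-G(W)^{-1}\right),\qquad\Delta(W)=\langle Z,G(W)\rangle,\qquad\nabla\Delta=G_0^*(Z).$$

The *barrier history stack observer* (BHSO) consists of (6) and
$$\dot{\hat W}=-\gamma\left(\nabla^2\psi(\hat W)\right)^{-1}\Big(\nabla\psi(\hat W)+\frac{1}{\varepsilon(t)}G_0^*(Z(t))\Big),\qquad\hat W(0)\in\mathcal D.\tag{8}$$
Here, $\gamma>0$ is a gain and $\varepsilon(\cdot)>0$ is a continuous regularization coefficient. The stack is piecewise constant, with finitely many changes on each bounded interval. The abbreviations $\hat W=(\hat Q,\hat S,\hat R)$, $\hat G=G(\hat W)$, $\hat K=K_{\hat W}$, and $\hat M=M_{\hat W}$ are used below.

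**Definition 5.** The data are *informative* if $\mathcal V=\mathbb R^n$.

**Remark 6.** For observable systems, informativity means that the trajectory is not confined to a proper subspace. In general, by Lemma 4(c), it follows from (H1) for a single stack recorded after the time $a^{-1}\log(cN/\sigma^2)$. This time does not depend on $\varpi$.

The analysis rests on one identity. Given a reference time $T\ge0$, define for $t\ge T$
$$w_t(s):=\frac{\gamma e^{-\gamma(t-s)}}{\varepsilon(s)},\qquad\tau(t):=\int_T^tw_t(s)\,ds,\qquad\beta(t):=\int_T^tw_t(s)\delta(s)^2ds,$$
$$\Gamma(t):=\int_T^tw_t(s)Z(s)\,ds,\qquad\Lambda(t):=I+e^{-\gamma(t-T)}\left(\hat G(T)^{-1}-I\right).$$
The matrix $\Lambda(t)$ is bounded and uniformly positive definite, and it tends to $I$. Furthermore,
$$\tau(t)\ge(1-e^{-\gamma})\big/\max_{[t-1,t]}\varepsilon\qquad\text{for }t\ge T+1.\tag{9}$$

**Lemma 7.** The solution of (8) exists and remains in $\mathcal D$ for all $t\ge0$. For $t\ge T$,
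$$G_0^*(\hat G^{-1})=G_0^*(\Lambda+\Gamma),\tag{10}$$
and every weight $W$ satisfies
$$\langle\hat G^{-1},G(W)\rangle+\langle\Lambda,\hat G\rangle+\langle\Gamma,\hat G\rangle=\nu+\langle\Lambda+\Gamma,G(W)\rangle.\tag{11}$$

*Proof.* On the maximal interval of existence, (8) reads
$$\tfrac{d}{dt}\nabla\psi(\hat W)=-\gamma\nabla\psi(\hat W)-\gamma\varepsilon^{-1}G_0^*(Z).$$
Solving this linear equation gives (10). Pairing (10) with $W-\hat W$ and using $G_0(W-\hat W)=G(W)-\hat G$ gives (11).

Now take $T=0$ and fix $W\in\mathcal D$. The three terms on the left of (11) are nonnegative, and the right side is bounded on bounded intervals. Hence, $\hat G$ and $\hat G^{-1}$ are bounded on such intervals. The solution thus stays in a compact subset of $\mathcal D$ on each of them, and so it exists for all time. ∎

The next lemma identifies the limit of the observer. It covers the case where all admissible equivalent solutions have singular state penalties. Let $c_1:=\nu+\operatorname{tr}G(W^*)$ and $Z_{\mathcal U}:=\operatorname{diag}(0,0,D_{\mathcal U}D_{\mathcal U}^\top)$.

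**Lemma 8.** For a subspace $\mathcal U$ and $\tau>0$, let $W^\circ(\tau)$ be the unique minimizer of $\psi+\tau\Delta_{\mathcal U}$ on $\mathcal D$, and let $G^\circ:=G(W^\circ)$.

(a) $\operatorname{tr}G^\circ\le c_1$ and $\Delta_{\mathcal U}(W^\circ)\le c_1/\tau$.

(b) There are $\alpha>0$ and an admissible weight $W_{\mathcal U}$, depending only on $(A,B,D_{\mathcal U})$, such that $W^\circ(\tau)-W_{\mathcal U}=O(\tau^{-\alpha})$ as $\tau\to\infty$. Moreover, $G(W_{\mathcal U})\succeq0$ and $\Delta_{\mathcal U}(W_{\mathcal U})=0$. In particular, $W^\infty:=W_{\mathbb R^n}$ is an admissible equivalent solution.

(c) If $\mathcal U=\mathbb R^n$ and $Q\succ0$, then (b) holds with $\alpha=1$.

*Proof.* (a) Stationarity is (10) with $\hat G=G^\circ$, $\Lambda=I$, and $\Gamma=\tau Z_{\mathcal U}$, so (11) holds with these substitutions. Since
$$H(W^*)=[K\;\;I]^\top R\,[K\;\;I],\tag{12}$$
the true weight satisfies $G(W^*)\succeq0$ and $\Delta_{\mathcal U}(W^*)=0$. Hence,
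$$\langle(G^\circ)^{-1},G(W^*)\rangle+\operatorname{tr}G^\circ+\tau\Delta_{\mathcal U}(W^\circ)=c_1.$$
Each term is nonnegative, which proves (a). The bound on the first term also gives $G^\circ\succeq G(W^*)/c_1$.

(b) The graph of $W^\circ$ is described by $G(W)\succ0$ and the stationarity equation, so it is semialgebraic. A semialgebraic function on a half-line is either eventually zero or asymptotic to $c\tau^q$ with $c\ne0$ and $q$ rational [20]. Each entry of $W^\circ$ is bounded by (a), so it has a limit. The same fact, applied to the difference between the entry and its limit, gives the rate.

In the limit, $\Delta_{\mathcal U}(W_{\mathcal U})=0$ and $G(W_{\mathcal U})\succeq G(W^*)/c_1\succeq0$. Thus, $R_{W_{\mathcal U}}\succeq I$ and $\operatorname{Null}(Q_{W_{\mathcal U}})\subseteq\operatorname{Null}(Q)$. The eigenvector test for detectability shows that $W_{\mathcal U}$ is admissible. The last claim follows from Lemma 3(a).

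(c) Define the linear maps
$$E(W):=B^\top S_W-R_WK,\qquad L(W):=A_K^\top S_W+S_WA_K+Q_W+K^\top R_WK.$$
Then $\Delta_{\mathbb R^n}=\operatorname{tr}L$ and $M_W=L(W)-E(W)^\top R_W^{-1}E(W)$. Since $\det H(W)=\det R_W\det M_W$, the barrier can be written as $\psi(W)=\phi(W)-\log\det M_W$, where
$$\phi(W):=\operatorname{tr}G(W)-\log\det Q_W-\log\det(R_W-I)-\log\det R_W.$$
Repeating the proof of (a) with $2W^*$ shows that $Q_{W^\infty}\succ0$ and $R_{W^\infty}\succ I$. Hence, $\phi$ is smooth near $W^\infty$.

Let $M:=M_{W^\circ}$ and $J:=K_{W^\circ}-K$, so that $J\to0$ by (b). Stationarity in a direction $Y$ reads
$$\langle\nabla\phi(W^\circ),Y\rangle+\langle\tau I-M^{-1},L(Y)\rangle+\operatorname{tr}\left(M^{-1}J^\top(2E(Y)-R_YJ)\right)=0.\tag{13}$$
The directions $Y=(Q_Y,0,0)$ give $M^{-1}=\tau I+O(1)$.

Since $E$ is linear, there is a direction $Y=O(\|J\|)$ with $E(Y)=E(W^\circ)=R_{W^\circ}J$. For this direction and large $\tau$, the last term of (13) is at least $\frac\tau2\|J\|_F^2$, while the other terms are $O(\|J\|)$. Therefore, $J=O(1/\tau)$. It follows that $E(W^\circ)$ and $L(W^\circ)$ are $O(1/\tau)$.

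Let $\mathcal E:=\operatorname{Null}(E)\cap\operatorname{Null}(L)$, which contains $W^\infty$. Then $W^\circ=W^\infty+Y_\tau+O(1/\tau)$, with $Y_\tau\in\mathcal E$ and $Y_\tau\to0$. For $Y\in\mathcal E$, (13) gives $\langle\nabla\phi(W^\circ),Y\rangle=O(\|Y\|/\tau)$, and so $\nabla\phi(W^\infty)\perp\mathcal E$. The Hessian of $\phi$ is positive definite on $\mathcal E$, because $Q_Y=0$, $R_Y=0$, and $L(Y)=0$ imply $S_Y=0$. Thus, for some $k>0$ and all large $\tau$,
$$k\|Y_\tau\|^2\le\langle\nabla\phi(W^\infty+Y_\tau),Y_\tau\rangle=\langle\nabla\phi(W^\circ),Y_\tau\rangle+O(\|Y_\tau\|/\tau)=O(\|Y_\tau\|/\tau).$$
Hence, $Y_\tau=O(1/\tau)$. ∎

Theorem 9 applies to time-varying and inexact stacks, regardless of how they are recorded.

**Theorem 9.** Suppose that $\operatorname{Range}(X(t))=\mathcal U$ for all $t\ge T$, and let $b(t):=\nu+\langle\Lambda(t),G(W^*)\rangle+\kappa\beta(t)$. Then, for $t>T$,
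$$\langle\Lambda,\hat G\rangle\le b,\qquad\|(\hat K-K)P\|_F\le\frac{\sqrt b+\sqrt\beta}{\sqrt\tau},\qquad\operatorname{tr}(P\hat MP)\le\frac b\tau.\tag{14}$$
If, in addition, $\tau(t)\to\infty$ and $\beta(t)\to0$, then
$$\hat W(t)-W_{\mathcal U}=O\left(\tau(t)^{-\alpha}+e^{-\gamma t}+\sqrt{\beta(t)}\right).\tag{15}$$

*Proof.* By (5) and (12), $\langle Z(s),G(W^*)\rangle\le\kappa\delta(s)^2$. With $W=W^*$, each of the three nonnegative terms on the left of (11) is therefore at most $b$. The second term gives the first bound in (14). By (3), (5), and $\hat R\succ I$, the third term gives
$$\int_T^tw_t(s)\left\|(\hat K(t)-K)P+\left((U+KX)X^\dagger\right)(s)\right\|_F^2ds+\tau\operatorname{tr}(P\hat M(t)P)\le b.$$
Since $\hat M\succ0$, the other two bounds follow, the second by the triangle inequality in $L^2(w_t\,ds)$.

To prove (15), $\hat W(t)$ is compared with $W^\circ(\tau(t))$. Let $\Xi:=\Lambda-I+\Gamma-\tau Z_{\mathcal U}$. Subtracting the stationarity equation from (10) and pairing with $W^\circ-\hat W$ gives
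$$\langle\hat G^{-1}-(G^\circ)^{-1},G^\circ-\hat G\rangle=\langle\Xi,G^\circ-\hat G\rangle.\tag{16}$$
Let $\mu_i$ be the eigenvalues of $(G^\circ)^{-1/2}\hat G(G^\circ)^{-1/2}$, and let
$$r:=\Big(\sum_i(\mu_i-1)^2\Big)^{1/2},\qquad\eta:=\|(G^\circ)^{1/2}\Xi(G^\circ)^{1/2}\|_F.$$
The left side of (16) equals $\sum_i(\mu_i-1)^2/\mu_i\ge r^2/(1+r)$, and the right side is at most $\eta r$. Hence, if $\eta\le\frac12$, then $r\le2\eta$ and $\|\hat G-G^\circ\|_F\le2c_1\eta$.

It remains to bound $\eta$. With $\tilde D:=D-D_{\mathcal U}$, the only nonzero block of $Z-Z_{\mathcal U}$ is $D_{\mathcal U}\tilde D^\top+\tilde DD_{\mathcal U}^\top+\tilde D\tilde D^\top$. Lemma 8(a) gives
$$\|H(W^\circ)^{1/2}D_{\mathcal U}\|_F\le\sqrt{c_1/\tau},\qquad\|H(W^\circ)^{1/2}\tilde D(s)\|_F\le\sqrt{c_1}\,\delta(s).$$
Since $\int_T^tw_t\delta\,ds\le\sqrt{\tau\beta}$, it follows that
$$\eta\le c_1\left(\|\Lambda-I\|_F+2\sqrt\beta+\beta\right).$$
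Injectivity of $G_0$ and Lemma 8(b) now give (15). ∎

The converse statements use the following construction.

**Lemma 10.** Let $Q\succ0$ and $B\ne0$, and let $p\in\mathbb R^n$ be a unit vector. There is a unit vector $v\in\mathbb R^m$ such that, for all sufficiently small $|s|$, the matrix $K+svp^\top$ is the optimal feedback matrix of an admissible pair $(Q_s,R)$.

*Proof.* If $B^\top p\ne0$, let $S_1=pp^\top$. Otherwise, select $q$ with $B^\top q\ne0$ and let $S_1=pq^\top+qp^\top$. After $S_1$ is rescaled, $R^{-1}B^\top S_1=vp^\top$ for a unit vector $v$. Let $S_s:=S+sS_1$ and
$$Q_s:=S_sBR^{-1}B^\top S_s-A^\top S_s-S_sA.$$
For small $|s|$, $Q_s\succ0$ and $A-B(K+svp^\top)$ is Hurwitz. Hence, $S_s$ is the stabilizing solution of the ARE for $(Q_s,R)$. ∎

The main result can now be stated.

**Theorem 11.** Let Assumption 1 hold, let the measurements be noise-free, let the stack be recorded as in Section 3.3, and let $\varepsilon(t)=e^{-\rho t}$ with $\rho>0$. The following statements hold for all $x(0)$, $\hat x(0)$, $u_p$, and $\hat W(0)\in\mathcal D$.

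(a) $\hat W(t)$ is admissible for all $t$ and converges exponentially to the admissible weight $W_{\mathcal V}$. Its relative rate of change is bounded, that is, $-c\hat G\preceq\dot{\hat G}\preceq c\hat G$ for some constant $c$ and almost all $t$.

(b) If the data are informative, then the limit is the equivalent solution $W^\infty$, which depends only on $(A,B,K)$, and
$$\|\hat K-K\|+\|\mathcal K(\hat W)-K\|=O(e^{-\rho t/2}),\qquad\|\hat M\|=O(e^{-\rho t}).$$
If also $Q\succ0$, then $\hat W-W^\infty=O(e^{-\min\{\rho,\gamma\}t})$.

(c) Suppose that $(A,C)$ is observable, $Q\succ0$, and $B\ne0$. If the data are not informative, then an admissible cost with a feedback matrix other than $K$ generates the same $y$ and $u$. Consequently, no method finds an equivalent solution for both experts.

(d) Suppose that $(A,C)$ is observable and $u_p=0$. Whether or not the data are informative, the cost $W_{\mathcal V}$ reproduces the entire trajectory of the expert. Consequently, $\mathcal K(W_{\mathcal V})=K$ whenever the measurements determine $K$ among admissible experts.

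*Proof.* By Lemma 4(a), there is a time $T$ after which $\operatorname{Range}(X)=\mathcal V$ and $\delta=0$. Then $\beta=0$, $b$ is bounded, and $1/\tau=O(e^{-\rho t})$ by (9).

(a) Admissibility follows from Lemmas 7 and 8, and exponential convergence follows from (15). Multiplying (8) by the Hessian and pairing with $\dot{\hat W}$ gives
$$\|\hat G^{-1/2}\dot{\hat G}\hat G^{-1/2}\|_F^2=-\gamma\langle I-\hat G^{-1}+Z/\varepsilon,\dot{\hat G}\rangle.$$
By the Cauchy–Schwarz inequality,
$$\|\hat G^{-1/2}\dot{\hat G}\hat G^{-1/2}\|_F\le\gamma\left(\|\hat G-I\|_F+\Delta(\hat W)/\varepsilon\right).$$
The right side is bounded on $[0,T+1]$. It is bounded afterwards because $\hat G$ is bounded and $\tau\Delta(\hat W)=\langle\Gamma,\hat G\rangle\le b$.

(b) With $P=I$, the bounds on $\hat K$ and $\hat M$ follow from (14), and the bound on $\mathcal K(\hat W)$ then follows from Lemma 3(b). The remaining claims follow from (15) and Lemma 8(b, c).

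(c) Observability gives $\bar x=x$. Select a unit vector $p\perp\mathcal V$ and a small $s\ne0$ in Lemma 10. Then $(K+svp^\top)x(t)=Kx(t)$ for all $t$, so the two experts produce the same trajectory from $x(0)$ under $u_p$.

(d) Lemmas 4(b), 8(b), and 3(a) show that $\mathcal K(W_{\mathcal V})$ and $K$ agree on $\mathcal V$. Since $\bar x=x$, this subspace contains the trajectory. ∎

For inexact data, the feedback error is proportional to the error in the stack, and the Riccati residual is of second order.

**Corollary 12.** Suppose that $X(t)$ has full row rank for $t\ge T$ and that $\limsup_{t\to\infty}\delta(t)\le\bar\delta$.

(a) If $\varepsilon(t)\to0$, then
$$\limsup_{t\to\infty}\|\hat K-K\|_F\le(1+\sqrt\kappa)\bar\delta,\qquad\limsup_{t\to\infty}\|\hat M\|\le\kappa\bar\delta^2.$$

(b) If $\varepsilon\equiv\bar\delta^2>0$, then these bounds hold with $c_1+\kappa$ in place of $\kappa$, and $\limsup_{t\to\infty}\operatorname{tr}\hat G\le c_1+\kappa$.

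(c) Let $Q\succ0$ and $B\ne0$, and let $\bar\delta$ be sufficiently small. There are two admissible experts with control penalty $R$ for which the stack $(X,-KX)$ has error $\bar\delta$, and every feedback estimate computed from this stack errs by at least $\bar\delta$ for one of them. In this sense, the feedback bound in (a) is optimal up to the factor $1+\sqrt\kappa$.

*Proof.* The ratio $\beta/\tau$ is the mean of $\delta^2$ over $[T,t]$ with weight $e^{\gamma s}/\varepsilon(s)$. In (a) and (b), the integral of this weight diverges, so $\limsup\beta/\tau\le\bar\delta^2$. Furthermore, $b-\kappa\beta\to c_1$. In (a), $\tau\to\infty$, and in (b), $\tau\to\bar\delta^{-2}$. Both claims now follow from (14). For (c), apply Lemma 10 with $s=\pm\bar\delta$. The two feedback matrices are $2\bar\delta$ apart in the Frobenius norm. ∎

**Remark 13.** For the purged stack of [12], (H1) gives
$$\delta\le\sigma^{-1}\sqrt N\,\|K\|\max_i\|\tilde x(t_i)\|.$$
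By Corollary 12, the BHSO with that stack is eventually $\varpi$-equivalent under (H1) and (H5) alone. Since $F$ is Hurwitz, bounded noise in the measurements of $y$ and $u$ adds to this bound on $\delta$ a term proportional to the noise amplitude.

## 5 Examples

### 5.1 A problem with multiple solutions

Let $A=0$, $B=C=R=I_3$, $Q=\operatorname{diag}(1,4,9)$, and $u_p=0$, so that $K=\operatorname{diag}(1,2,3)$. For every diagonal $R'\succ0$, the weight $(KR'K,R'K,R')$ is an admissible equivalent solution. The trajectory $x(t)=[e^{-t},e^{-2t},e^{-3t}]^\top$ spans $\mathbb R^3$, so Theorem 11(b) applies.

However, $x_1x_3=x_2^2$ along this trajectory, so (H2) fails for every stack of true states. For a fixed stack of this kind, (7) converges to a projection of $\hat W(0)$ onto the affine set $\{W:\hat\Sigma W=\Sigma_u\}$. Adding the matrix of the form $x_1x_3-x_2^2$ to $Q_W$ preserves this set. The equivalent solutions satisfy $H(W)D_{\mathbb R^n}=0$, so they lie in a proper affine subset of it. Hence, for almost every initial weight, the limit of the RHSO is not an equivalent solution.

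### 5.2 A problem with a unique admissible solution

Consider the double integrator with $u_p=0$, $C=I$, $R=1$, and
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad S=\begin{bmatrix}\sqrt2&1\\1&\sqrt2\end{bmatrix}.$$
Solving $K_W=K$ and $M_W=0$ shows that the equivalent solutions with $R_W=1$ form the line
$$W^*+cY,\quad c\in\mathbb R,\qquad Y:=\left(\begin{bmatrix}0&1\\1&0\end{bmatrix},\begin{bmatrix}-1&0\\0&0\end{bmatrix},0\right).$$
The state penalty is indefinite unless $c=0$. Since $A_K$ has nonreal eigenvalues, every nonzero trajectory is informative. The BHSO therefore converges exponentially to a positive multiple of the true weight.

Projection is proposed in [12, Remark 8] to keep a diagonal $\hat R$ positive. Its analogue for $\hat Q$, called the *projected RHSO* here, projects the right side of (7) onto the tangent cone of $\mathcal C:=\{W:Q_W\succeq0\}$ in the metric $K_4^{-1}$. This is a subgradient flow, so it has a unique absolutely continuous solution from each point of $\mathcal C$ [21].

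**Proposition 14.** In this example, fix $\hat R=1$, a constant $K_4\succ0$, and an exact stack that satisfies (H1) and (H2).

(a) For all initial weights outside a hyperplane, the RHSO converges to an indefinite state penalty.

(b) For each initial weight in a nonempty open set, there is $k>0$ such that the projected RHSO satisfies, for all $t\ge0$,
$$\|\hat Q(t)-Q\|\ge k(1+t)^{-1/2},\qquad\|\Sigma_u-\hat\Sigma\hat W(t)\|\ge k(1+t)^{-1}.$$

*Proof.* Gradients, norms, and inner products of weights are taken in the metric $K_4^{-1}$. Let $f(W):=\frac12\|\Sigma_u-\hat\Sigma W\|^2$. By (H1) and (H2), $f$ vanishes exactly on the line above. Let $W^*+c(W)Y$ be the orthogonal projection of $W$ onto this line, and let $\ell(W)$ be the distance to it. Then $f$ lies between two positive multiples of $\ell^2$, $\nabla f=O(\ell)$, and $\nabla f\perp Y$.

(a) The RHSO is $\dot W=-\nabla f$. It preserves $c(W)$ and drives $\ell(W)$ to zero.

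(b) Almost everywhere, $-\nabla f=\dot W+\xi$, where $\xi$ lies in the normal cone of $\mathcal C$ and $\xi\perp\dot W$. Hence, $\dot f=-\|\dot W\|^2$ and $\xi=O(\ell)$. By convexity,
$$f(W)-f(W')\le-\langle\dot W,W-W'\rangle\qquad\text{for all }W'\in\mathcal C.\tag{17}$$
Taking $W'=W^*$ shows that balls centered at $W^*$ are invariant. The rest of the proof takes place in a small such ball.

In this ball, $\mathcal C=\{g\ge0\}$, where $g:=q_{22}-q_{12}^2/q_{11}$ and $q_{ij}$ are the entries of $Q_W$. The vector $\xi$ is a multiple of $\nabla g$, which is bounded away from zero. Also, $\langle\nabla g,Y\rangle=-2q_{12}/q_{11}=O(|c|+\ell)$. Since $\dot c\,\|Y\|^2=-\langle\xi,Y\rangle$,
$$\dot c=O\left(\ell(|c|+\ell)\right).\tag{18}$$

Let $Y':=(\operatorname{diag}(0,1),0,0)$. The weight $W':=W^*+cY+c^2Y'$ lies in $\mathcal C$, and $f(W')=\mu c^4$ for a constant $\mu>0$. Suppose that $c\ne0$ and $2\mu\le f/c^4\le4\mu$. Then $\ell=O(c^2)$ and $W-W'=O(c^2)$, so (17) gives $\|\dot W\|\ge k_1c^2$ for a constant $k_1>0$. Together with (18), this yields
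$$\frac{d}{dt}\frac f{c^4}\le-k_1^2+O(c^2)<0,$$
provided the ball is small enough.

Consider initial weights in the ball and in the interior of $\mathcal C$ that satisfy $f<3\mu c^4$. They form an open set, which contains $W^*+sY+\frac32s^2Y'$ for small $s\ne0$. From such a weight, $f\le3\mu c^4$ persists as long as $c\ne0$. Then (18) gives $\dot c=O(|c|^3)$, so $c^{-2}$ grows at most linearly. Thus, $c$ never vanishes, and $c^2\ge k_2/(1+t)$ for some $k_2>0$.

Since $q_{12}=c+O(c^2)$, the first bound follows. Since $q_{22}$ vanishes on the line, $q_{12}^2/q_{11}\le q_{22}=O(\ell)$, which gives the second. ∎

### 5.3 Kalman gain and white measurement noise

Suppose that $y$ is corrupted by white Gaussian noise. Then $d\tilde x=F\tilde x\,dt-K_3\,d\mathcal B$, where $\mathcal B$ is a Brownian motion with arbitrary covariance and $\tilde x(0)$ is deterministic. Any constant $K_3$ that makes $F$ Hurwitz is allowed, including a stabilizing steady-state Kalman gain.

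Let $\zeta(t)$ collect $\cos\omega_jt$ and $\sin\omega_jt$ for finitely many distinct frequencies $\omega_j>0$, and let $u_p$ be a constant matrix times $\zeta$. Then $x(t)-\Theta\zeta(t)$ decays exponentially for some constant matrix $\Theta$. For $t\in[k,k+1)$, $k=1,2,\ldots$, select the stack
$$X=\frac1k\int_0^k\hat x\zeta^\top ds,\qquad U=\frac1k\int_0^ku\zeta^\top ds.$$

**Proposition 15.** If $\Theta$ has rank $n$ and $\varepsilon(t)=\log^2(t+2)/(t+2)$, then, almost surely, $\hat W(t)\to W^\infty$ and $\|\mathcal K(\hat W(t))-K\|=O(t^{-1/2}\log t)$.

*Proof.* The mean of $\tilde x$ decays exponentially, and the covariance of $\tilde x(s)$ and $\tilde x(s')$ is bounded by a decaying exponential in $|s-s'|$. The entries of $\int_0^k\tilde x\zeta^\top ds$ are therefore Gaussian, with bounded mean and variance $O(k)$. By the Gaussian tail bound and the Borel–Cantelli lemma, they are $O(\sqrt{k\log k})$ almost surely.

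On this event, $X\to\Theta/2$, so $X$ has full row rank after some time $T$. Since $U+KX=-\frac1kK\int_0^k\tilde x\zeta^\top ds$, it follows that $\delta^2=O(t^{-1}\log t)$. Hence, $\delta^2/\varepsilon\to0$, and so $\beta\to0$. By (9), $1/\tau=O(t^{-1}\log^2t)$. Theorem 9 and Lemma 3(b), applied to each sample path, complete the proof. ∎

### 5.4 Discussion

The first two examples isolate the two roles of the barrier. In Section 5.1, the constraint $H(\hat W)\succ0$ replaces (H2), because a positive semidefinite quadratic form that vanishes on a basis is zero. In Section 5.2, the line of equivalent solutions is tangent to the semidefinite cone. This tangency slows the projected RHSO, whereas the BHSO converges exponentially with a bounded relative rate of change.

## 6 Conclusion

For known linear systems and noise-free input-output data, the observer developed in this paper converges exponentially to an exact, admissible equivalent solution under one span condition. Explicit error bounds hold for inexact stacks of full rank.

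Several questions remain open. Necessity of the span condition is established only for observable systems with $Q\succ0$ and $B\ne0$. For singular $Q$, the rates of the feedback error and the Riccati residual are explicit, but the exponent $\alpha$ for the weights is not. The analysis is in continuous time, and the rank test of Section 3.3 presumes exact arithmetic, so discretization and numerical evaluation are left for future work.

## References

[1] R. E. Kalman. When is a linear control system optimal? *J. Basic Eng.*, 86, 1964.

[2] A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *Proc. ICML*, 2000.

[3] A. Jameson and E. Kreindler. Inverse problem of linear optimal control. *SIAM J. Control*, 11, 1973.

[4] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[5] M. Yu, L. Feng, L. Jiang, and Y.-H. Ni. A convex optimization approach to model-free inverse optimal control with provable convergence. arXiv:2507.19965, 2025.

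[6] D. C. Nguyen and P. N. Dao. Data-driven inverse reinforcement learning of linear systems with model uncertainty: A convex optimization view. arXiv:2605.09164, 2026.

[7] H. Zhang and A. Ringh. Inverse optimal control for averaged cost per stage linear quadratic regulators. arXiv:2305.15332, 2023.

[8] H.-N. Wu and M. Wang. Learning human behavior in shared control: Adaptive inverse differential game approach. *IEEE Trans. Cybern.*, 2024.

[9] P. Karg, B. Varga, and S. Hohmann. Offline and online nonlinear inverse differential games with known and approximated cost and value function structures. arXiv:2411.10297, 2024.

[10] Y. Li, Y. Cao, Z. Liu, and L. Xie. Adaptive inverse reinforcement learning with online off-policy data collection. arXiv preprint, 2025.

[11] R. Self, K. Coleman, H. Bai, and R. Kamalapurkar. Online observer-based inverse reinforcement learning. *IEEE Control Syst. Lett.*, 5, 2021.

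[12] J. Town, Z. Morrison, and R. Kamalapurkar. Nonuniqueness and convergence to equivalent solutions in observer-based inverse reinforcement learning. arXiv:2210.16299.

[13] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Autom. Control*, 16, 1971.

[14] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[15] M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro. Prediction-correction interior-point method for time-varying convex optimization. *IEEE Trans. Autom. Control*, 63, 2018.

[16] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12, 2002.

[17] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, and D. Dochain. Generalized parameter estimation-based observers: Application to power systems and chemical–biological reactors. *Automatica*, 129, 2021.

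[18] T. Söderström and P. Stoica. *Instrumental Variable Methods for System Identification*. Springer, 1983.

[19] B. D. O. Anderson and J. B. Moore. *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.

[20] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

[21] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
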